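\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{On the Nuclear Norm Heuristic for Hankel Matrix Completion\\ with Several Lightly Damped Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when nuclear norm minimization completes the $n\times n$ Hankel matrix of a multi-pole system from the first $n$ entries of its impulse response. For every stable system of finite order, with poles $\lambda_j$ and spectral radius $\rho$, we prove exact recovery whenever $n(1-\rho^n)>C\gamma$. Here $\gamma=\max_j\sum_{i\ne j}|1-\lambda_i\bar\lambda_j|^{-1}$ and $C$ is an absolute constant. For bounded $\gamma$, a number of samples proportional to the square root of the settling time is therefore enough. We then locate the threshold exactly, as $n\to\infty$, for modes with fixed distinct frequencies, damping $O(n^{-2})$ and amplitudes of order one, added to any fixed stable system. Apart from the borderline case, recovery holds precisely when an explicit boundary Nevanlinna--Pick matrix is positive definite. This shows that the square root cannot be improved.
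\end{abstract}

\section{Introduction}

The nuclear norm heuristic \cite{FHB} is a standard tool for finding low order models in systems and control. Its most basic test is the continuation of an impulse response $(g_k)_{k\ge0}$. Given $g_0,\dots,g_{n-1}$, one solves
\begin{equation}\label{eq.opt}
\min_{G\in\mathcal H_n}\|G\|_*\quad\text{s.t.}\quad G(x,y)=g_{x+y}\ \text{ for } x+y\le n-1,
\end{equation}
and hopes to obtain $G_0=(g_{x+y})_{x,y=0}^{n-1}$. Our standing assumptions are that (1) $g$ is a scalar, possibly complex, sequence of finite order $r$, whose poles $\lambda_1,\dots,\lambda_r$ are the roots of its minimal recurrence, counted with multiplicity; and (2) the data are exact, except in Corollary \ref{cor.noise}.

Guarantees for randomly sampled Hankel matrices, such as \cite{CC}, do not cover (\ref{eq.opt}). Dai and Pelckmans \cite{DP} proved that one stable real pole is recovered for every $n$, however slowly the response decays. They found numerically that two real poles are usually, but not always, recovered. They asked for a characterization in the multi-pole case and for a treatment of noise. Usevich and Comon \cite{UC} handled one complex pole, and showed that $r\le n/2$ poles are recovered if they lie in a sufficiently small disc around the origin. Gillard and Usevich \cite{GU} extended these results to rectangular matrices and shorter forecasts, and pointed out that the theory gives no good estimate of that disc when $r>1$; see also the survey \cite{GU2}.

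We know of no earlier guarantee for (\ref{eq.opt}) with several poles near the unit circle. Yet this is where continuation matters, since the response has not died out when the record ends. We give a sufficient condition which applies to all stable systems and reduces to the theorem of \cite{DP} for one pole. For lightly damped modes at fixed distinct frequencies, we also give an asymptotically exact criterion. It depends on the phases of the modes at the last observed sample, through a classical interpolation problem.

Section 2 states and proves the two theorems. Section 3 works out examples, including the two-pole experiment of \cite{DP}, and lists open questions. The estimates called Facts in Section 2 are proved in the Appendix.

We use the following notation. $\mathcal H_n$ is the set of complex $n\times n$ Hankel matrices. The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$; the last symbol also denotes the Euclidean norm. The polar factor of a matrix with compact singular value decomposition $U\Sigma V^*$ is $UV^*$. A vector $p\in\mathbb C^n$ is identified with the polynomial $\sum_{x<n}p_xz^x$ in the Hardy space $H^2$. The matrix $J$ reverses the coordinates, and $p^\#=J\bar p$; on matrices, $\#$ acts column by column. $Z$ is the lower shift matrix. Thus $\phi(Z)$ is multiplication by $\phi$ followed by truncation, and $\|\phi(Z)\|\le\sup_{|z|<1}|\phi(z)|$. For a finite Blaschke product $\Theta$ we put $\K_\Theta=H^2\ominus\Theta H^2$. Finally, $a\lesssim b$ means $a=O(b)$.

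\section{Results}

Define
\begin{equation}\label{eq.gamma}
\rho=\max_j|\lambda_j|,\qquad \gamma=\max_j\sum_{i\ne j}\frac1{|1-\lambda_i\bar\lambda_j|}.
\end{equation}
The number $\gamma$ measures the interaction between the poles. It stays bounded when they approach distinct points of the unit circle.

\begin{Theorem}\label{thm.1}
There is an absolute constant $C$ such that, if $\rho<1$ and
\begin{equation}\label{eq.cond}
n(1-\rho^n)>C\gamma,
\end{equation}
then $G_0$ is the unique solution of (\ref{eq.opt}).
\end{Theorem}

\begin{Remark}
Nothing is assumed about the residues, repeated poles are allowed, and $C$ does not depend on $r$. For $r=1$ we have $\gamma=0$, so (\ref{eq.cond}) holds for every $n$. In general it holds once
\[
n>\max\Big\{2C\gamma,\ \sqrt{2C\gamma/(1-\rho)}\Big\}.
\]
The settling time $1/(1-\rho)$ appears here only under the square root.
\end{Remark}

\begin{Corollary}\label{cor.noise}
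Let $r\ge2$, $\rho<1$ and $n(1-\rho^n)\ge2C\gamma$. If (\ref{eq.opt}) is solved with arbitrary data $\tilde g_0,\dots,\tilde g_{n-1}$, then every solution $\hat G$ satisfies, with an absolute constant $C'$,
\[
\|\hat G-G_0\|_*\le \frac{C'n}{1-\rho^n}\Big(\sum_{k<n}|\tilde g_k-g_k|^2\Big)^{1/2}.
\]
\end{Corollary}

For bounded $\gamma$, Theorem \ref{thm.1} leaves open the case of damping $O(n^{-2})$, which we now consider. Fix distinct points $\zeta_1,\dots,\zeta_m$ on the unit circle. Fix also a stable response $f$ of finite order, possibly zero, with poles $\mu_i$. Let $S_f$ be the polar factor of the infinite matrix $(f_{x+y})_{x,y\ge0}$. Consider
\begin{equation}\label{eq.model}
g_k=f_k+\sum_{j=1}^m c_j\lambda_j^k,\qquad \lambda_j=\zeta_je^{-a_j/n^2}.
\end{equation}
Mode $j$ has phase $\omega_j=c_j/|c_j|$ at the first sample and phase $s_j=\omega_j\zeta_j^{n-1}$ at the last observed sample. Put
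\[
\tau_j=\sum_i\frac{1-|\mu_i|^2}{|\zeta_j-\mu_i|^2},\qquad
\sigma_j=\re\Big(\bar\omega_j\sum_{x,y\ge0}S_f(x,y)\,\bar\zeta_j^{\,x+y}\Big).
\]
Both vanish if $f=0$. Define the Hermitian $m\times m$ matrix $\Pi$ by
\begin{equation}\label{eq.pick}
\Pi_{jj}=\frac{a_j-2\tau_j-\sigma_j}{3},\qquad
\Pi_{ij}=\frac{1-s_i\bar s_j}{1-\zeta_i\bar\zeta_j}\quad(i\ne j).
\end{equation}

\begin{Theorem}\label{thm.2}
For every $\eps>0$ there is $n_0=n_0(\zeta_1,\dots,\zeta_m,f,\eps)$ such that the following holds for (\ref{eq.model}) whenever $n\ge n_0$, $0\le a_j\le1/\eps$ and $\eps\le|c_j|\le1/\eps$ for all $j$.
\begin{enumerate}
\item[(a)] If the smallest eigenvalue of $\Pi$ is at least $\eps$, then $G_0$ is the unique solution of (\ref{eq.opt}).
\item[(b)] If it is at most $-\eps$, then $G_0$ is not a solution of (\ref{eq.opt}).
\end{enumerate}
\end{Theorem}

\begin{Remark}
$\Pi$ is a boundary Pick matrix. It is positive definite exactly when some all-pass filter takes the value $s_j$ at $\zeta_j$ with group delay less than $\Pi_{jj}$, for every $j$ (see Proposition \ref{prop.pick}). For real $g$, both theorems also hold when (\ref{eq.opt}) is restricted to real matrices, because taking real parts does not increase the nuclear norm.
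\end{Remark}

\subsection{Proof of Theorem \ref{thm.1} and Corollary \ref{cor.noise}}

The plan is as follows. Lemma \ref{lem.opt} is the optimality condition, and Lemma \ref{lem.one} gives a certificate for one pole. Lemmas \ref{lem.dec} and \ref{lem.apriori} show that the poles interact only at relative order $\gamma/n$. Lemma \ref{lem.peak} supplies functions which join the one-pole certificates without increasing their norm.

We reverse the rows and put $T_0=JG_0$. Let $\T$ be the space of strictly lower triangular Toeplitz matrices $H=\eta(Z)$, where $\eta(z)=\sum_{k=1}^{n-1}\eta_kz^k$. A matrix $G$ is feasible exactly when $JG=T_0+H^*$ with $H\in\T$.

Let $S$ be the polar factor of $T_0$, and $P$ the orthogonal projection onto the range of $T_0^*$. Then $P'=J\bar PJ$ projects onto the range of $T_0$. Put $Q=I-P$ and $Q'=I-P'$. For a Toeplitz matrix $Y$ we have $YP'=J(PY)^TJ$. Hence $YP'$ and $PY$ have the same trace and singular values, and the same holds for any other orthogonal projection in place of $P$. If $\Phi=\phi(Z)$ and $H\in\T$, then $\Phi H=H\Phi\in\T$ has trace zero. Expanding $Q$ and $Q'$ therefore gives
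\begin{equation}\label{eq.id}
\tr(\Phi QHQ')=\tr(\Phi PHP')-2\tr(P\Phi H).
\end{equation}

\begin{Lemma}\label{lem.opt}
Let $D(H)=\|QHQ'\|_*+\re\tr(SH)$. Then $\|T_0+H^*\|_*\ge\|T_0\|_*+D(H)$. If $D(H)>0$ for all nonzero $H\in\T$, then $G_0$ is the unique solution of (\ref{eq.opt}). If $D(H)<0$ for some $H\in\T$, it is not a solution.
\end{Lemma}
\begin{proof}
The subgradients of the nuclear norm at $T_0$ are the matrices $S+Q'MQ$ with $\|M\|\le1$ \cite{W}. So $D(H)$ is the one-sided derivative of this convex function in the direction $H^*$.
\end{proof}

For $H=\eta(Z)\in\T$ and $b$ analytic in the unit disc, let $L(b)$ be the coefficient of $z^{n-1}$ in $\eta b$. Then $L$ vanishes on multiples of $z^{n-1}$, the matrix $JH$ has entries $L(z^{x+y})$, and
\[
q^*\phi(Z)Hp=L(\phi\, p\,q^\#)\qquad(p,q\in\mathbb C^n).
\]

\begin{Proposition}\label{prop.T}
Let $n\ge2$ and $H\in\T$. Then:
\begin{enumerate}
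\item[(a)] $\sum_k|\eta_k|\le2\|H\|_*$;
\item[(b)] the first $k$ rows of $H$ have nuclear norm at most $2(k/n)\|H\|_*$;
\item[(c)] $|L(b)|\lesssim\|H\|_*\sup_{|z|\le1-1/n}(1-|z|)|b(z)|$, with an absolute constant.
\end{enumerate}
\end{Proposition}
\begin{proof}
Every $\eta_k$ occurs on the diagonal or the first superdiagonal of $JH$, which gives (a). The first $k$ rows of $H$ vanish outside the leading $k\times k$ block. This block occurs $\lfloor n/k\rfloor$ times along the block diagonal, which gives (b).

For (c) we use Peller's trace class theorem \cite[Ch.~6]{P}: if $(\xi_k)$ is finitely supported and $\Xi(z)=\sum_k(k+1)(k+2)\xi_kz^k$, then $\int_{|z|<1}|\Xi|\,dA\lesssim\|(\xi_{x+y})_{x,y\ge0}\|_*$. Take $t=1-1/n$ and $\xi_k=t^{-k}L(z^k)$. The nonzero part of this Hankel matrix is $JH$ multiplied on both sides by a diagonal matrix of norm at most $e$. The claim follows from $L(b)=\pi^{-1}\int\Xi(z)b(t\bar z)(1-|z|^2)\,dA$.
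\end{proof}

To a pole $\lambda_j$ we attach the number $w_j=(\sum_{x<n}|\lambda_j|^{2x})^{-1}$ and the unit vectors
\[
v_j=\sqrt{w_j}\,\frac{1-\bar\lambda_j^nz^n}{1-\bar\lambda_jz},\qquad
u_j=v_j^\#=\sqrt{w_j}\,\frac{z^n-\lambda_j^n}{z-\lambda_j}.
\]
Note that $v_j^*p=\sqrt{w_j}\,p(\lambda_j)$, and that $v_j$ lies in the range of $P$ when $n\ge r$. The next lemma expresses the certificate of \cite{DP} as an analytic function.

\begin{Lemma}\label{lem.one}
If $|\lambda_j|<1$, then $\phi_j=u_j/v_j$ is analytic and bounded by one in the disc. If $p\in\mathbb C^n$ and $p(\lambda_j)=0$, then modulo $z^n$ the function $\phi_jp$ equals a polynomial whose modulus on the unit circle is $|\lambda_j|^n|p|$.
\end{Lemma}
\begin{proof}
The polynomial $v_j$ has no zero in the closed disc, and $|u_j|=|v_j|$ on the circle. Modulo $z^n$ we have $\phi_jp=-\lambda_j^n\,p\,(1-\bar\lambda_jz)/(z-\lambda_j)$.
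\end{proof}

This settles $r=1$. Indeed, the contraction $\Phi=\phi_1(Z)$ maps $v_1$ to $u_1$, so $\Phi=u_1v_1^*+Q'\Phi Q$. From $\tr(\Phi H)=0$ we get $|\tr(SH)|\le\rho^n\|QHQ'\|_*$. If $QHQ'=0$, then $L((1-\lambda z)^2z^k)=0$ for $k\le n-2$, where $\lambda=\bar\lambda_1$. Downward induction on $k$ then gives $H=0$. So Lemma \ref{lem.opt} applies.

From now until the end of Lemma \ref{lem.peak}, poles of modulus one are allowed, and $\gamma\ge1/2$ may be any finite upper bound for the quantity in (\ref{eq.gamma}). That quantity is itself at least $(r-1)/2$. We fix a small absolute constant $c_0$, then a large one $C_0$, and assume $n\ge C_0\gamma$. All implied constants in this subsection are absolute.

Call $\lambda_j$ \emph{slow} if $1-|\lambda_j|\le c_0/\gamma$, and \emph{fast} otherwise. Unless stated otherwise, the indices $i,j$ run over the slow poles. Since $w_j$ is comparable to $1-|\lambda_j|+1/n$, our choice of constants makes $\gamma\max_jw_j$ as small as we wish. Put $\zeta_j=\lambda_j/|\lambda_j|$ and $d_j=d_j(z)=|1-\bar\lambda_jz|$.

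Let $\Theta$ be the Blaschke product whose zeros are the fast poles. Let $\F\subset\mathbb C^n$ consist of the truncations of the functions in $\K_\Theta$, and let $P_\F$ be the projection onto $\F$. The range of $P$ is spanned by $\F$ and the columns of $V=[v_j]$. Put $W=\operatorname{diag}(\sqrt{w_j})$ and $\tilde V=(I-P_\F)V$. We need three estimates.

\begin{itemize}
\item \emph{Fact 1.} For $|z|\le1$, in any family of poles, the sum of $1/d_j$ with one largest term omitted is at most $2\gamma$. The sums $\sum_{i\ne j}|\lambda_i-\lambda_j|^{-1}$ and $\sum_{i\ne j}|\zeta_i-\zeta_j|^{-1}$ are at most $2\gamma$. For $|z|\le1-1/n$ and $\ell=1/(1-|z|)$,
\[
\sqrt{w_j}\,|u_j(z)|\lesssim\frac{\ell}{n},\qquad
\sum_j\sqrt{w_j}\,|u_j(z)|\lesssim\frac{\ell+\gamma}{n},\qquad
\sum_jw_j|v_j(z)|^2\lesssim\min\Big(1,\frac\ell\gamma\Big).
\]
\item \emph{Fact 2.} There is an absolute $c>0$ such that, for $p\in\F$ and $H\in\T$,
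\[
\sum_xe^{2cx/\gamma}|p_x|^2\lesssim\|p\|^2,\qquad \sum_x|p_x|\lesssim\sqrt\gamma\,\|p\|,\qquad \|P_\F H\|_*\lesssim\frac\gamma n\|H\|_*.
\]
\item \emph{Fact 3.} $\|V\|\lesssim1$, $\|P_\F VW^{-1}\|\lesssim\sqrt\gamma$, and $(\tilde V^*\tilde V)^{-1}=I+W\Gamma W$ with $\|\Gamma\|\lesssim\gamma$.
\end{itemize}

Define $\hat V=[\hat v_j]=\tilde V(\tilde V^*\tilde V)^{-1}$, $U=V^\#$ and $\hat U=[\hat u_j]=\hat V^\#$. Then $\|\hat V\|\lesssim1$, $\|\hat v_j\|^2=1+O(\gamma w_j)$, and
\begin{equation}\label{eq.P}
P=P_\F+\hat V\tilde V^*=\hat VV^*+(I-\hat VV^*)P_\F.
\end{equation}

\begin{Lemma}\label{lem.dec}
For $H\in\T$, put $h_j=v_j^*Hu_j=L(u_j^2)$ and $\epsilon_H=(\gamma/n)\|H\|_*$. Then
\begin{align}
\tr(PH)&=\sum_jv_j^*Hv_j+O(\epsilon_H),\label{eq.d1}\\
\Big\|PHP'-\sum_jh_j\hat v_j\hat u_j^*\Big\|_*&\lesssim\epsilon_H,\label{eq.d2}\\
\|PHP'\|_*&\le\sum_j|h_j|+O(\epsilon_H).\label{eq.d3}
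\end{align}
\end{Lemma}
\begin{proof}
By Proposition \ref{prop.T}(c), $L(b)=O(\epsilon_H)$ whenever $|b(z)|\lesssim\gamma\ell/n$ for $|z|\le1-1/n$. On this disc, Fact 1 and $w_j\ge1/n$ give
\begin{equation}\label{eq.u}
\sum_j|u_j|\lesssim\frac{\ell+\gamma}{\sqrt n},\qquad
\frac1n\sum_j|u_j|^2\le\sum_jw_j|u_j|^2\lesssim\frac{\ell(\ell+\gamma)}{n^2}.
\end{equation}

By (\ref{eq.P}) and Fact 2, $\tr(PH)=L(\sum_ju_j\hat v_j)+O(\epsilon_H)$. Moreover,
\[
(\hat V-V)W^{-1}=VW\Gamma-P_\F VW^{-1}(I+W^2\Gamma).
\]
Evaluation at $z$ has norm $O(\min(\ell,\gamma)^{1/2})$ on $\F$. By Facts 1 and 3, evaluating the columns of the last display at $z$ gives a row of norm $O((\gamma\min(\ell,\gamma))^{1/2})$. The Cauchy--Schwarz inequality and (\ref{eq.u}) now give $|\sum_ju_j(\hat v_j-v_j)|\lesssim\gamma\ell/n$. This proves (\ref{eq.d1}).

Again by (\ref{eq.P}) and Fact 2, $\|PHP'-\hat V(V^*HU)\hat U^*\|_*\lesssim\epsilon_H$. The entries of $V^*HU$ are $L(u_iu_j)$. By duality, (\ref{eq.d2}) follows if $L(\sum M_{ij}u_iu_j)=O(\epsilon_H)$ for all $M$ with zero diagonal and $\|M\|\le2$. Since $(z-\lambda_j)u_j=\sqrt{w_j}(z^n-\lambda_j^n)$, we have $\sum M_{ij}u_iu_j=b+z^nb_1$, where
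\[
b=\sum_{i\ne j}M_{ij}\frac{\sqrt{w_i}\lambda_i^nu_j-\sqrt{w_j}\lambda_j^nu_i}{\lambda_i-\lambda_j},\qquad
b_1=\sum_{i\ne j}M_{ij}\frac{\sqrt{w_j}u_i-\sqrt{w_i}u_j}{\lambda_i-\lambda_j}.
\]
As $L(z^nb_1)=0$, it suffices to bound $b$. We have $\sqrt{w_i}|\lambda_i|^n\lesssim n^{-1/2}$ and $\sqrt{w_i}\lesssim\gamma^{-1/2}$. Hence $|b|\lesssim\gamma(\ell+\gamma)/n$ and $|b_1|\lesssim\ell+\gamma$. The first bound is enough when $\ell\ge\gamma$. When $\ell<\gamma$, we use $|z|^n\lesssim\ell/n$ to get
\[
|b|\le2\sum_j|u_j|^2+|z|^n|b_1|\lesssim\gamma\ell/n.
\]

Finally, (\ref{eq.u}) and Proposition \ref{prop.T}(c) give $\sum_j\gamma w_j|h_j|\lesssim\epsilon_H$. So (\ref{eq.d2}) implies (\ref{eq.d3}).
\end{proof}

The next lemma is a quantitative multi-pole form of \cite[Proposition 2]{DP}.

\begin{Lemma}\label{lem.apriori}
For all $H\in\T$ we have $\|H\|_*\lesssim\|QHQ'\|_*$.
\end{Lemma}
\begin{proof}
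Let $k=\lfloor n/9\rfloor$ and $q_j(z)=\sum_{x\le k}(\bar\lambda_jz)^x/\sum_{x\le k}|\lambda_j|^{2x}$. On the closed disc, $|q_j|\lesssim\min(1,w_j/d_j)$, with a constant independent of $c_0$. By Fact 1 and the smallness of $\gamma w_j$, we have $\sum_j|q_j|\lesssim1$ and $\sum_{j\ne i}|q_j(\lambda_i)|\le1/2$, while $q_i(\lambda_i)=1$. So some linear combination $q$ of the $q_j$ satisfies $q(\lambda_j)=\lambda_j^{2k}$ for all slow poles, and $|q|\lesssim1$ in the disc. Put
\[
F(z)=1-z^{2k}\,\overline{q(1/\bar z)}.
\]
The polynomial $1-F$ is bounded and divisible by $z^k$. The Neumann series for $F(Z)^{-1}$ thus has $O(1)$ terms, and $\|F(Z)^{-1}\|\lesssim1$.

Let $N=n-3k\ge2n/3$, and let $M:\mathbb C^N\to\mathbb C^n$ be multiplication by $F$. The columns of $M^\#$ vanish at the slow poles and are divisible by $z^k$. By (\ref{eq.P}) and Fact 2, $\|P'M\|=\|PM^\#\|\lesssim e^{-ck/\gamma}$. Hence
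\[
\|(M^\#)^*HM\|_*\lesssim\|QHQ'\|_*+e^{-ck/\gamma}\|H\|_*.
\]
The matrix on the left has entries $L(F^2z^{x+y})$. It is the leading $N\times N$ block of the Hankel matrix $JF(Z)^2H$. All other nonzero entries of that matrix lie in the block $[N,n)\times[0,n-N)$ or in its transpose. This block equals the block $[2N-n,N)\times[n-N,2n-2N)$, which lies inside the leading one. Therefore
\[
\|H\|_*\lesssim\|F(Z)^2H\|_*\le3\|(M^\#)^*HM\|_*.
\]
For large $C_0$ the exponentially small term can be absorbed.
\end{proof}

The following functions are a boundary analogue of P.~Beurling's interpolating functions \cite[Ch.~VII]{Ga}. It is essential that the bound on their sum is exactly one.

\begin{Lemma}\label{lem.peak}
There are functions $\chi_j$, analytic on the closed disc, with $\sum_j|\chi_j|\le1$ and $|1-\chi_j|\lesssim\min(1,\gamma d_j)$.
\end{Lemma}
\begin{proof}
For each pair $i\ne j$ choose disc automorphisms $\alpha_{ji}=-\alpha_{ij}$ with $\alpha_{ji}(\zeta_j)=1$, $\alpha_{ji}(\zeta_i)=-1$ and $|\alpha_{ji}'|\lesssim1/|\zeta_i-\zeta_j|$. To find them, rotate the two points to $e^{\pm\mathrm i\theta}$ with $0<\theta\le\pi/2$, and take $\mp\mathrm i(z-t)/(1-tz)$ with $t=\cos\theta/(1+\sin\theta)$. Put
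\[
\chi_j=\prod_{i\ne j}\Big(\frac{1+\alpha_{ji}}2\Big)^2.
\]
For fixed $z$, the numbers $|1+\alpha_{ji}|^2/4$ and $|1+\alpha_{ij}|^2/4$ have sum at most one. Regard them as the probabilities that $j$ beats $i$ and that $i$ beats $j$, in a tournament of independent games. Then $|\chi_j|$ is the probability that $j$ wins every game. At most one player can do so, and hence $\sum_j|\chi_j|\le1$. Also $|1-\chi_j|\le\sum_{i\ne j}|1-\alpha_{ji}|\lesssim\gamma|z-\zeta_j|\le2\gamma d_j$.
\end{proof}

We can now finish the proof. Let $r\ge2$, $\rho<1$ and $H\in\T$. Choose unimodular numbers $\omega_j$ with $\omega_jh_j=|h_j|$, and take as certificate
\[
\Phi=\phi(Z),\qquad \phi=\sum_j\omega_j\chi_j\phi_j.
\]
Polynomials in the range of $Q$ vanish at all poles. So Lemmas \ref{lem.one} and \ref{lem.peak} give $\|\Phi\|\le1$ and $\|\Phi Q\|\le\rho^n$. They also give $|\phi-\omega_j\phi_j|\le2|1-\chi_j|$. Since $|v_j|\le2\sqrt{w_j}/d_j$, Fact 1 yields, for $|z|\le1-1/n$,
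\[
\Big|\sum_j(\phi u_jv_j-\omega_ju_j^2)\Big|\lesssim\frac\ell n\sum_j\min\Big(\frac1{d_j},\gamma\Big)\le\frac{3\gamma\ell}n.
\]
Applying (\ref{eq.d1}) to $\Phi H$, and then Proposition \ref{prop.T}(c), we get $\tr(P\Phi H)=\sum_j|h_j|+O(\epsilon_H)$. By (\ref{eq.id}) and (\ref{eq.d3}),
\[
\rho^n\|QHQ'\|_*\ge2\sum_j|h_j|-\|PHP'\|_*-O(\epsilon_H)\ge\|PHP'\|_*-O(\epsilon_H).
\]
With Lemma \ref{lem.apriori} we conclude that, for an absolute constant $C\ge C_0$,
\begin{equation}\label{eq.main}
|\tr(SH)|\le\|PHP'\|_*\le\Big(\rho^n+\frac{C\gamma}n\Big)\|QHQ'\|_*.
\end{equation}
Condition (\ref{eq.cond}) ensures $n\ge C_0\gamma$ and makes the factor in (\ref{eq.main}) less than one. Theorem \ref{thm.1} follows from Lemmas \ref{lem.opt} and \ref{lem.apriori}.

For Corollary \ref{cor.noise}, let $E$ be the Hankel matrix with entries $\tilde g_{x+y}-g_{x+y}$ for $x+y<n$ and zeros elsewhere. Then $\|E\|_*\le\sqrt n\|E\|_F\le n(\sum_{k<n}|\tilde g_k-g_k|^2)^{1/2}$. Write $\hat G=G_0+E+JH^*$ with $H\in\T$. Since $\|\hat G\|_*\le\|G_0+E\|_*$, Lemma \ref{lem.opt} gives $D(H)\le2\|E\|_*$. On the other hand, (\ref{eq.main}) and Lemma \ref{lem.apriori} give $(1-\rho^n)\|H\|_*\lesssim D(H)$. \qed

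\subsection{Proof of Theorem \ref{thm.2}}

Part (b) is proved with an explicit descent direction. For part (a), Lemma \ref{lem.shape} shows that any $H$ with $D(H)\le0$ is close to a sum of linearly growing oscillations. Lemma \ref{lem.loss} then measures how much an interpolating Blaschke product underestimates $\|QHQ'\|_*$. We use the following known result; see \cite{S} and \cite[Lemma 2.1 and Theorem 2.2]{B}.

\begin{Proposition}\label{prop.pick}
Let $\zeta_1,\dots,\zeta_m$ be distinct, with $|\zeta_j|=|s_j|=1$. Consider the matrix with diagonal entries $\theta_j$ and off-diagonal entries as in (\ref{eq.pick}). If a finite Blaschke product $\phi$ has $\phi(\zeta_j)=s_j$ and $|\phi'(\zeta_j)|=\theta_j$ for all $j$, this matrix is positive semidefinite, of rank $\min(m,\deg\phi)$. If the matrix is positive definite, such a $\phi$ exists.
\end{Proposition}

It suffices to argue along an arbitrary sequence of instances with $n\to\infty$. Implied constants may now depend on the fixed data. Take for $\gamma$ a constant so large that, for large $n$, it bounds (\ref{eq.gamma}) and the poles of $f$ are fast. Then $\lambda_1,\dots,\lambda_m$ are the slow poles, and Facts 1--3 and Lemmas \ref{lem.dec} and \ref{lem.apriori} apply.

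Let $e_j=n^{-1/2}(\bar\zeta_j^{\,x})_{x<n}$. The entries of $v_j$ and $u_j$ agree with those of $e_j$ and $\zeta_j^{n-1}e_j$ up to factors $1+O(1/n)$. Summing geometric series gives, uniformly for $0\le k\le n$,
\begin{equation}\label{eq.shift}
\begin{aligned}
v_j^*Z^kv_j&=\zeta_j^k(1-k/n)+O(n^{-2}),\\
\omega_jv_j^*Z^ku_j&=s_j\zeta_j^k(1-k/n)(1-a_jk/n^2)+O(n^{-2}).
\end{aligned}
\end{equation}
Define
\[
A_j=(I-\bar\zeta_jZ)^{-1},\qquad B_j=A_j-I,\qquad K_j=A_jB_j=\sum_kk\bar\zeta_j^{\,k}Z^k.
\]
Below, $\Phi=\phi(Z)$, where $\phi$ is a finite Blaschke product with $\phi(\zeta_j)=s_j$. It may depend on $n$, but its degree is fixed and its zeros stay in a compact subset of the open disc. We put $\theta_j=|\phi'(\zeta_j)|$.

\begin{itemize}
\item \emph{Fact 4.} For $i\ne j$, both $\hat u_i^*\Phi\hat v_j$ and $\hat u_i^*S\hat v_j$ tend to zero. Moreover, $\bar\omega_j\hat u_j^*\Phi\hat v_j=1-\theta_j/n+o(1/n)$. The number $\bar\omega_j\hat u_j^*S\hat v_j$ is $1+O(1/n)$, and its real part is $1+\sigma_j/n+o(1/n)$.
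\item \emph{Fact 5.} With $\approx$ denoting equality up to $o(n)$,
\begin{align}
\tr(A_i^*QA_j)\approx\tr(B_i^*QB_j)&\approx\delta_{ij}\big[n^2/6+n(a_j/12-\tau_j/3)\big],\label{eq.t1}\\
\tr(SB_j)&\approx s_jn/2,\label{eq.t2}\\
\re\big(\bar s_j\tr(SK_j)\big)&\approx n^2/6+n(\sigma_j/6-a_j/12),\label{eq.t3}\\
\bar s_j\tr(\Phi QK_jQ')&\approx-n^2/6+n(2\tau_j/3+5\theta_j/6-a_j/12).\label{eq.t4}
\end{align}
\end{itemize}

\paragraph{Part (b).} For a unit vector $\beta\in\mathbb C^m$, put
\[
A=\sum_j\beta_jA_j,\qquad B=\sum_j\bar s_j\bar\beta_jB_j,\qquad H=-AB\in\T.
\]
Since $\|BQ'\|_F=\|QB\|_F$, we have $\|QHQ'\|_*\le\frac12(\|QA\|_F^2+\|QB\|_F^2)$. For $i\ne j$, partial fractions give $A_iB_j=(B_j-B_i)/(1-\bar\zeta_i\zeta_j)$. Hence, by (\ref{eq.t1})--(\ref{eq.t3}),
\begin{align*}
D(H)&\le\frac n2\Big[\sum_j|\beta_j|^2\Pi_{jj}-\sum_{i\ne j}\beta_i\bar\beta_j\frac{1-s_i\bar s_j}{1-\bar\zeta_i\zeta_j}\Big]+o(n)\\
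&=\frac n2\sum_{i,j}\Pi_{ij}\,\beta_i\zeta_i\,\overline{\beta_j\zeta_j}+o(n).
\end{align*}
For a suitable $\beta$ this is at most $-\eps n/2+o(n)$. Lemma \ref{lem.opt} gives (b).

\paragraph{Part (a).} Suppose that (a) fails along a sequence. By Lemmas \ref{lem.opt} and \ref{lem.apriori}, there are $H\in\T$ such that, with $X=QHQ'$,
\[
D(H)\le0,\qquad \|X\|_*=1,\qquad \|H\|_*=O(1).
\]
Pass to a subsequence along which $a_j$, $\omega_j$ and $s_j$ converge. Proposition \ref{prop.pick}, applied to the limit of $\Pi-\frac\eps2I$, gives a Blaschke product of some degree $k\ge m$. Write it as $z^k\overline{q(1/\bar z)}/q(z)$, where $\deg q\le k$ and $q$ has no zero in the closed disc. By Lagrange interpolation we can add to $q$ a polynomial of degree less than $m$, tending to zero, so that the values at the $\zeta_j$ become exactly $s_j$. This gives a $\phi$ as above with
\begin{equation}\label{eq.theta}
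\theta_j=\Pi_{jj}-\eps/2+o(1).
\end{equation}

Split $D(H)=\Delta+\Lambda(H)$, where
\[
\Delta=1-\re\tr(\Phi X)\ge0,\qquad \Lambda(Y)=\re\big[\tr(\Phi QYQ')+\tr(SY)\big].
\]
For $Y\in\T$, equations (\ref{eq.id}), (\ref{eq.d1}), (\ref{eq.d2}) and Fact 4 give
\[
\Lambda(Y)=2\re\sum_j\big(\omega_jv_j^*Yu_j-v_j^*\Phi Yv_j\big)+O(\|Y\|_*/n).
\]
By (\ref{eq.shift}) and the exponential decay of the coefficients of $\phi$, each summand is $O(1/n)$ for $Y=Z^k$, uniformly in $k$. Proposition \ref{prop.T}(a) thus gives
\begin{equation}\label{eq.Lambda}
|\Lambda(Y)|\lesssim\|Y\|_*/n\qquad(Y\in\T).
\end{equation}
In particular $\Delta=O(1/n)$. Use the singular value decomposition to write $X=Y_1Y_2^*$, with $Y_1Y_1^*=(XX^*)^{1/2}$ and $Y_2Y_2^*=(X^*X)^{1/2}$. Multiplication by $\phi$, without truncation, is an isometry of $H^2$. So
\begin{equation}\label{eq.Delta}
\|\phi Y_1-Y_2\|_F^2=2\Delta\to0.
\end{equation}

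\begin{Lemma}\label{lem.shape}
There are $\beta_j\ge0$ with $\sum_j\beta_j=1$ such that, along a subsequence, $\|H-H_0\|_*\to0$, where $H_0=-6n^{-2}\sum_j\beta_j\bar s_jK_j$.
\end{Lemma}
\begin{proof}
Consider the measures on $[0,1]$ with mass $s_j\eta_k\zeta_j^k$ at $k/n$. They are bounded by Proposition \ref{prop.T}(a), so we may assume that they converge weakly to measures $\nu_j$. For a smooth $\psi$ on $[0,1]$ with mean zero, let $\psi^{(j)}=n^{-1/2}(\bar\zeta_j^{\,x}\psi(x/n))_{x<n}$. By (\ref{eq.P}) and Fact 2, $P\psi^{(j)}$ and $P'\psi^{(j)}$ have norm $O(n^{-1/2})$. Also $\Phi^*\psi^{(j)}-\bar s_j\psi^{(j)}\to0$. For two such functions $\chi,\psi$, uniformly in $k$,
\[
(\chi^{(i)})^*Z^k\psi^{(j)}=\delta_{ij}\,\zeta_j^k\int_0^{1-k/n}\overline{\chi(t+k/n)}\,\psi(t)\,dt+O(1/n).
\]
It follows that
\begin{equation}\label{eq.weak}
s_j(\chi^{(i)})^*X\psi^{(j)}\to\delta_{ij}\langle N_j\psi,\chi\rangle,
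\end{equation}
where $N_j$ is convolution with $\nu_j$, compressed to the functions of mean zero in $L^2[0,1]$. By (\ref{eq.Delta}), $\|\Phi X-Y_2Y_2^*\|_*\to0$. Hence $N_j$ is positive semidefinite, with trace at most one.

Extend $\nu_j$ by zero to $(-1,0)$, and test $N_j=N_j^*$ on derivatives of functions in $C_c^\infty(0,1)$. This gives $\nu_j''(t)=\overline{\nu_j''(-t)}$ as distributions on $(-1,1)$. So $\nu_j''$ vanishes on $(0,1)$. On $[0,1)$, the measure $\nu_j$ is therefore a point mass at $0$ plus an affine density. Convolution with it equals $\alpha_0I+\alpha_1\mathcal I+\alpha_2\mathcal I^2$, where $\mathcal I\psi(t)=\int_0^t\psi$. The singular values of $\mathcal I$ are of order $1/k$. Thus $\mathcal I$ is compact but not of trace class, while $\mathcal I^2$ is of trace class. The compression changes an operator only by finite rank, so $\alpha_0=\alpha_1=0$.

We conclude that $d\nu_j=-6\beta_jt\,dt$ on $[0,1)$ and $N_j=\beta_jN$, where $N$ is the compression of $-6\mathcal I^2$. The eigenfunctions of $N$ are $\cos\pi kt$, $k\ge1$, with eigenvalues $6/(\pi k)^2$. In particular $\beta_j\ge0$. Put $\Sigma_d=\sum_{k=1}^d6/(\pi k)^2$, which tends to one. By (\ref{eq.d2}), Fact 4 and (\ref{eq.shift}),
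\[
\tr(SH)\to\sum_j\int(1-t)\,d\nu_j=-\sum_j\beta_j.
\]
Since $D(H)\le0$, we get $\sum_j\beta_j\ge1$.

Let $R_d$ project onto the span of the asymptotically orthonormal vectors $(\sqrt2\cos\pi kt)^{(j)}$, with $1\le k\le d$ and $1\le j\le m$. By (\ref{eq.weak}), $\|R_dXR_d\|_*\to\Sigma_d\sum_j\beta_j$. This is at most one for every $d$, so $\sum_j\beta_j=1$. It also follows that $\|R_dY_1\|_F\|R_dY_2\|_F\ge\Sigma_d-o(1)$. As $\|Y_1\|_F=\|Y_2\|_F=1$, we obtain
\[
\limsup_n\|X-R_dXR_d\|_*\le2(1-\Sigma_d^2)^{1/2}.
\]
The matrix $X_0=QH_0Q'$ has the same limits (\ref{eq.weak}), and $\|X_0\|_*\le1+o(1)$ by (\ref{eq.t1}). So it obeys the same bound, and $R_d(X-X_0)R_d\to0$. Letting $d\to\infty$ gives $\|X-X_0\|_*\to0$. Now apply Lemma \ref{lem.apriori} to $H-H_0$.
\end{proof}

\begin{Lemma}\label{lem.loss}
Along the same subsequence, $n\Delta\ge2\sum_j\beta_j(\theta_j+\tau_j)-o(1)$.
\end{Lemma}
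\begin{proof}
Let $P_\K$ project onto $\K=\K_{\phi\Theta}$. Vectors in the range of $Q$ are orthogonal to $\K_\Theta$, hence divisible by $\Theta$. This applies to the columns of $Y_1$ and $Y_2^\#$. So $P_\K(\phi Y_1-Y_2)=-P_\K Y_2$.

The antiunitary involution $p\mapsto\phi z^{n-1}\bar p$ of $L^2$ of the circle sends $\phi Y_1-Y_2$ to $Y_1^\#-\phi Y_2^\#$, whose projection onto $\K$ is $P_\K Y_1^\#$. Since $X=JX^TJ$, we have $Y_1^\#(Y_1^\#)^*=Y_2Y_2^*$, so the two projections have equal Frobenius norms. The Fourier coefficients of functions in $\K$ decay exponentially away from the index $0$, and those of their images decay exponentially away from $n$. The two subspaces are thus asymptotically orthogonal, and (\ref{eq.Delta}) gives
\begin{equation}\label{eq.ends}
\Delta\ge(1-o(1))\|P_\K Y_2\|_F^2.
\end{equation}

Let $\kappa_j$ be the reproducing kernel of $\K$ at $\zeta_j$. Then $\kappa_j(\zeta_j)=\|\kappa_j\|^2=|(\phi\Theta)'(\zeta_j)|=\theta_j+\tau_j$. We identify $\kappa_j$ with its truncation, at an exponentially small cost. Fix $d$, and put $\psi=2\sum_{k=1}^d\cos\pi kt$ and $\xi_j=Y_1^*\psi^{(j)}$. By (\ref{eq.Delta}), $\xi_j=s_jY_2^*\psi^{(j)}+o(1)$. So (\ref{eq.weak}) gives $\xi_i^*\xi_j\to2\Sigma_d\beta_j\delta_{ij}$. We claim that
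\begin{equation}\label{eq.claim}
\sqrt n\,s_j\,\xi_j^*Y_2^*\kappa_j=\sqrt n\,s_j(Q\psi^{(j)})^*HQ'\kappa_j=2\Sigma_d\beta_j(\theta_j+\tau_j)+o(1).
\end{equation}

The entries of $\sqrt n\,Q\psi^{(j)}$ are bounded. By (\ref{eq.P}), with an error $O(1/n)$ in Euclidean norm,
\[
Q'\kappa_j=\kappa_j-n^{-1/2}\sum_i\kappa_j(\zeta_i)e_i .
\]
In particular $Q'\kappa_j$ is bounded in $\ell^1$. Proposition \ref{prop.T}(a) and Lemma \ref{lem.shape} therefore allow us to replace $H$ by $H_0$ in (\ref{eq.claim}). The entries of $H_0$ are $O(1/n)$, so $\|H_0Q'\kappa_j\|=O(n^{-1/2})$, and we may also drop $Q$. The row $\sqrt n\,s_j(\psi^{(j)})^*H_0$ has entries $\beta_j\zeta_j^y\Psi(y/n)+O(1/n)$, where
\[
\Psi(t)=-6\int_t^1(t'-t)\psi(t')\,dt'=\sum_{k=1}^d\frac{12(\cos\pi kt-\cos\pi k)}{(\pi k)^2}.
\]
Its product with $Q'\kappa_j$ is $\beta_j\kappa_j(\zeta_j)(\Psi(0)-\int_0^1\Psi)+o(1)$. This proves (\ref{eq.claim}).

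Bessel's inequality now gives
\[
n\|P_\K Y_2\|_F^2\ge(1-o(1))\sum_{j:\,\beta_j>0}\frac{n|\kappa_j^*Y_2\xi_j|^2}{\|\kappa_j\|^2\|\xi_j\|^2}=2\Sigma_d\sum_j\beta_j(\theta_j+\tau_j)+o(1).
\]
Combine this with (\ref{eq.ends}) and let $d\to\infty$.
\end{proof}

By (\ref{eq.Lambda}), Lemma \ref{lem.shape}, (\ref{eq.t3}) and (\ref{eq.t4}),
\[
n\Lambda(H)=n\Lambda(H_0)+o(1)=\sum_j\beta_j(a_j-4\tau_j-\sigma_j-5\theta_j)+o(1).
\]
Adding Lemma \ref{lem.loss} and using (\ref{eq.theta}), we obtain
\[
nD(H)\ge3\sum_j\beta_j(\Pi_{jj}-\theta_j)-o(1)=\tfrac32\eps-o(1).
\]
This contradicts $D(H)\le0$, and Theorem \ref{thm.2} is proved. \qed

\section{Discussions}

Consider first the responses $g_k=h_1^k+h_2^k$, with $-1<h_1,h_2<1$, which were examined numerically in \cite{DP}. Suppose $|h_1|\ge|h_2|$, so that $\gamma\le1/(1-|h_2|)$. By Theorem \ref{thm.1}, failure requires
\[
1-|h_2|\lesssim 1/n\qquad\text{or}\qquad(1-|h_1|)(1-|h_2|)\lesssim1/n^2.
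\]
The failure region thus has area $O(n^{-2}\log n)$, which explains why success is typical. Theorem \ref{thm.2} locates its edge. For fixed $h_2$ and $h_1=e^{-a/n^2}$ we have $\tau_1=\sigma_1=(1+h_2)/(1-h_2)$. For fixed $a$ and large $n$, recovery holds if $a$ is above, and fails if $a$ is below, the value
\[
3\,\frac{1+h_2}{1-h_2}.
\]

Next take one damped oscillation, $g_k=e^{-ak/n^2}\cos(k\theta+\vartheta)$, with fixed $0<\theta<\pi$. The threshold given by Theorem \ref{thm.2} is
\[
a=\frac{3\,|\sin((n-1)\theta+\vartheta)|}{\sin\theta}.
\]
Recovery is easiest when the record ends at a peak, and hardest when it ends at a zero crossing. In the latter case the threshold reads $n(1-\rho^n)=(6+o(1))\gamma$, because $\gamma\to1/(2\sin\theta)$. Since $\theta$ is arbitrary, the sample size $\sqrt{\gamma/(1-\rho)}$ has the right dependence on both parameters, and the constant in Theorem \ref{thm.1} must satisfy $C\ge6$.

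For undamped modes with $f=0$, the matrix $\Pi$ has zero diagonal. The heuristic then fails for large $n$ unless the phases $s_j$ nearly coincide, however well the frequencies are separated.

Three questions remain open. (1) Theorem \ref{thm.2} keeps the frequencies fixed and excludes a smallest eigenvalue of $\Pi$ near zero. What is the exact criterion when several poles lie within $O(1/n)$ of one point of the circle? (2) What is the best constant in Theorem \ref{thm.1}? (3) Corollary \ref{cor.noise} is a worst-case bound, and we do not claim that it is sharp. What is the error under random noise?

\appendix
\section{Proofs of Facts 1--5}

\subsection{Proof of Fact 1}
For $|z|\le1$ we have $|z-\lambda_i|\le d_i$, and so $|1-\lambda_i\bar\lambda_j|\le d_i+d_j$. If $d_j$ is smallest in the family, then $1/d_i\le2/|1-\lambda_i\bar\lambda_j|$. This is the first claim. For slow poles, $|1-\lambda_i\bar\lambda_j|\ge1/\gamma$ exceeds each of $|\lambda_i-\lambda_j|$ and $|\zeta_i-\zeta_j|$ by at most $2c_0/\gamma$. This gives the second claim when $c_0\le1/4$.

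Now let $|z|\le1-1/n$. Then $d_j\ge\max(1/\ell,1-|\lambda_j|)$. With $w_j\lesssim1/\gamma$ and the first claim, this gives
\[
w_j/d_j\lesssim\min(1,\ell/\gamma),\qquad\sum_jw_j/d_j\lesssim1,\qquad\sum_j1/d_j\le\ell+2\gamma.
\]
The estimate for $v_j$ follows from $|v_j|\le2\sqrt{w_j}/d_j$. With $t=\max(|z|,|\lambda_j|)$ we have $d_j\le|z-\lambda_j|+1-t^2$. Hence
\[
d_j|u_j|/\sqrt{w_j}\le2t^n+n(1-t^2)t^{n-1}\lesssim t^{n/2}.
\]
Since $w_j|\lambda_j|^{n/2}\lesssim1/n$ and $|z|^{n/2}\lesssim\ell/n$, we get $\sqrt{w_j}|u_j|\lesssim(1+\ell w_j)/(nd_j)$. Both estimates for $u_j$ follow.

\subsection{Proof of Fact 2}
Let $R=1+c_0/(2\gamma)$ and $|\zeta|=1$. For a fast pole, $|1-\bar\lambda_iR\zeta|\ge d_i(\zeta)/2$ and $1-|\lambda_i|^2\le2d_i(\zeta)$. By Fact 1,
\[
|\Theta(R\zeta)|^2=\prod_{\rm fast}\Big(1+\frac{(R^2-1)(1-|\lambda_i|^2)}{|1-\bar\lambda_iR\zeta|^2}\Big)\le\exp\big(8(R^2-1)(2\gamma+\gamma/c_0)\big)\lesssim1.
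\]
Every $p\in\K_\Theta$ has the form $p(z)=\Theta(z)z^{-1}\overline{q(1/\bar z)}$ with $q\in H^2$ and $\|q\|=\|p\|$. Integration over $|z|=R$ gives $\sum_xR^{2x}|p_x|^2\lesssim\|p\|^2$. For large $C_0$, truncation therefore retains at least half of the norm. This gives the first claim, and the Cauchy--Schwarz inequality gives the second.

For the third, split the rows of $H$ into consecutive groups of $\lceil\gamma\rceil$. Group number $k\ge1$ has nuclear norm $O(k\gamma\|H\|_*/n)$ by Proposition \ref{prop.T}(b). On its coordinates $P_\F$ has norm $O(e^{-ck})$. Now sum over $k$.

\subsection{Proof of Fact 3}
We have $V^*V=I+W\Gamma_0W$, where the absolute row sums of the Hermitian matrix $\Gamma_0$ are at most $2\gamma$. So $\|\Gamma_0\|\le2\gamma$ and $\|V\|\lesssim1$.

The reproducing kernels of $\K_\Theta$ at the slow poles have Gram matrix $(1-\Theta(\lambda_i)\overline{\Theta(\lambda_j)})/(1-\lambda_i\bar\lambda_j)$, interpreted by continuity on the circle. Its off-diagonal absolute row sums are at most $2\gamma$. Its $j$th diagonal entry is at most $\sum_{\rm fast}(1-|\lambda_i|^2)/|1-\lambda_i\bar\lambda_j|^2\le2\gamma$. Hence $\sum_j|p(\lambda_j)|^2\le4\gamma\|p\|^2$ for $p\in\K_\Theta$.

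The truncation of $p$ is $p-z^np_1$, with $p_1\in\K_\Theta$ and $\|p_1\|\le\|p\|$, and it has norm at least $\|p\|/2$. So $\|W^{-1}V^*P_\F\|\le8\sqrt\gamma$. Consequently $\tilde V^*\tilde V=I+W\Gamma_1W$ with $\|\Gamma_1\|\le66\gamma$. Once $\gamma\max_jw_j\le1/132$, we can take $\Gamma=-(I+\Gamma_1W^2)^{-1}\Gamma_1$.

\subsection{Proof of Fact 4}
Put $b_j=P_\F v_j$. The vectors $\sqrt n\,b_j$ have uniformly exponentially decaying entries. They converge to the reproducing kernel of $\K_\Theta$ at $\zeta_j$. Thus $n\|b_j\|^2$ and $\sqrt n\,b_j(\zeta_j)$ both tend to $|\Theta'(\zeta_j)|=\tau_j$. It follows that $(\tilde V^*\tilde V)^{-1}$ has diagonal entries $1+\tau_j/n+o(1/n)$ and off-diagonal entries $O(1/n)$, that is,
\begin{equation}\label{eq.hat}
\hat v_j=\big(1+\tau_j/n+o(1/n)\big)(v_j-b_j)+\sum_{i\ne j}O(1/n)(v_i-b_i).
\end{equation}

For $t>0$ and any vectors $p,q$,
\begin{equation}\label{eq.polar}
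\|Sq-p\|+\|S^*p-q\|\lesssim t^{-1}\big(\|T_0q-tp\|+\|T_0^*p-tq\|\big).
\end{equation}
To see this, apply $|\operatorname{sgn}x-1|\le2|x-t|/t$ to the Hermitian matrix $\left(\begin{smallmatrix}0&T_0\\T_0^*&0\end{smallmatrix}\right)$. Now $T_0=T_f+\sum_j(c_j/w_j)u_jv_j^*$, where $T_f=J(f_{x+y})_{x,y<n}$. Taking $t=|c_j|/w_j$, which is of order $n$, gives
\[
Sv_j=\omega_ju_j+O(1/n),\qquad S^*u_j=\bar\omega_jv_j+O(1/n).
\]
The nonzero singular values of $T_f$ have positive limits. Take a corresponding left and right singular vector, and project them orthogonally to the columns of $U$ and of $V$, respectively. This changes them by $O(n^{-1/2})$. So (\ref{eq.polar}) shows that on $\F$ the matrix $S$ agrees with the polar factor of $T_f$ up to $O(n^{-1/2})$. Hence
\[
n(b_j^\#)^*Sb_j\to\sum_{x,y}S_f(x,y)\bar\zeta_j^{\,x+y}.
\]

We also have $\Phi v_j=\omega_ju_j+o(1)$. The claims for $i\ne j$ follow. For $M\in\{\Phi,S\}$, equation (\ref{eq.hat}) gives
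\[
\hat u_j^*M\hat v_j=(1+2\tau_j/n)\big[u_j^*Mv_j-u_j^*Mb_j-(b_j^\#)^*Mv_j+(b_j^\#)^*Mb_j\big]+o(1/n).
\]
In both cases $u_j^*Mb_j$ and $(b_j^\#)^*Mv_j$ equal $\omega_j\tau_j/n+o(1/n)$. For $S$ this follows from the formulas for $Sv_j$ and $S^*u_j$. For $\Phi$ the two numbers are equal, and $e_j^*\Phi b_j=n^{-1/2}s_jb_j(\zeta_j)+o(1/n)$. Thus
\[
\hat u_j^*M\hat v_j=u_j^*Mv_j+(b_j^\#)^*Mb_j+o(1/n).
\]
For $M=\Phi$ the second term is exponentially small. The first is $\omega_j(1-\theta_j/n)+O(n^{-2})$, because $u_j^*Z^kv_j=w_j(n-k)\bar\lambda_j^{\,n-1-k}$ and $\zeta_j\phi'(\zeta_j)=s_j\theta_j$. For $M=S$ the second term was computed above. Finally, $\bar\omega_ju_j^*Sv_j=1+O(1/n)$ has real part $1-\frac12\|Sv_j-\omega_ju_j\|^2=1+O(n^{-2})$.

\subsection{Proof of Fact 5}
By the exponential decay in Fact 2, $P_\F A_j$ and $P_\F K_j$ have bounded rank and bounded norm. For $i\ne j$, direct summation gives the entries
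\begin{align*}
(v_j^*A_j)_y&=n^{-1/2}\zeta_j^y(n-y)\big(1-a_jy/(2n^2)+O(n^{-2})\big),\\
(v_i^*A_j)_y&=n^{-1/2}\,\frac{\zeta_i^y-(\zeta_i\bar\zeta_j)^n\zeta_j^y}{1-\zeta_i\bar\zeta_j}+O(n^{-3/2}),\\
(v_j^*K_j)_y&=n^{-1/2}\zeta_j^y(n-y)^2/2+O(n^{1/2}),\qquad (v_i^*K_j)_y=O(n^{1/2}).
\end{align*}

By (\ref{eq.P}),
\[
\tr(A_i^*PA_j)\approx\sum_{k,l}(\tilde V^*\tilde V)^{-1}_{kl}\,(v_l^*A_j)(v_k^*A_i)^*.
\]
The inner products here are $O(n)$ unless $i=j=k=l$, so only terms with $k=l$ matter. For $i=j$ the sum is $(1+\tau_j/n)(n^2/3+n/2-a_jn/12)+o(n)$, while $\|A_j\|_F^2=n(n+1)/2$. For $i\ne j$, the terms $k=i$ and $k=j$ each contribute $n/(2(1-\zeta_i\bar\zeta_j))+O(1)$, and the others are bounded. They cancel $\tr(A_i^*A_j)=n/(1-\zeta_i\bar\zeta_j)+O(1)$. This proves (\ref{eq.t1}) for the $A_j$.

Next, $\tr(PA_j)\approx v_j^*A_jv_j\approx n/2$. So $\tr(QA_j)\approx n/2$, while $\tr Q\approx n$, and (\ref{eq.t1}) follows for the $B_j$. Likewise $\tr(SB_j)\approx v_j^*A_jSv_j\approx s_jn/2$, which is (\ref{eq.t2}).

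By summation by parts, $v_i^*K_ju_l$ and $v_i^*K_jv_l$ are $O(n)$ unless $i=l=j$. For $i=l\ne j$ they are $O(1)$, by (\ref{eq.shift}) and two summations by parts. Equation (\ref{eq.shift}) also gives
\[
v_j^*K_jv_j=n^2/6+O(1),\qquad\omega_jv_j^*K_ju_j=s_j(n^2/6-a_jn/12)+O(1).
\]
Now $PK_jP'=\hat V(V^*K_jU)\hat U^*+O(1)$ in nuclear norm. For $M\in\{\Phi,S\}$, Fact 4 therefore gives
\begin{equation}\label{eq.last}
\tr(MPK_jP')\approx s_j(n^2/6-a_jn/12)\,\bar\omega_j\hat u_j^*M\hat v_j.
\end{equation}
With $M=S$ this yields (\ref{eq.t3}).

Finally, $v_j^*K_jb_l=\frac12n^{3/2}b_l(\zeta_j)+O(1)$. This is $O(n)$ for every $l$, and $n\tau_j/2+o(n)$ for $l=j$. By (\ref{eq.P}) and (\ref{eq.hat}),
\[
\tr(PK_j)\approx v_j^*K_j\hat v_j\approx(1+\tau_j/n)(n^2/6-n\tau_j/2)\approx n^2/6-n\tau_j/3.
\]
Taylor expansion of $\phi$ at $\zeta_j$ shows that $\Phi K_j-s_j(K_j-\theta_jB_j)$ has bounded spectral norm. Hence $\tr(P\Phi K_j)\approx s_j(n^2/6-n\tau_j/3-n\theta_j/2)$. Inserting this and (\ref{eq.last}) into (\ref{eq.id}) gives (\ref{eq.t4}).

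\end{document}
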